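\documentclass[reprint,amsmath,amssymb,aps,prx,longbibliography]{revtex4-2}
\usepackage{amsthm,braket,bbm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Fast-forwarding from fast solving, with an application to Sturm--Liouville operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hamiltonian is fast-forwardable if it can be simulated at a cost polylogarithmic in the evolution time.
By analogy, differential equations that a quantum computer solves at polylogarithmic cost, despite their large condition numbers, have been named fast-solvable.
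Here we show that the analogy becomes an equivalence once complex shifts are included.
A Hamiltonian $H$ with $\norm{H}\leq1$ is fast-forwardable if and only if the normalized inverses $(\mathrm{Im}\,z)(H-z)^{-1}$ have efficient block-encodings controlled on~$z$.
Evolution for time $t$ with error $\varepsilon$ takes $\cO(\log(t/\varepsilon))$ calls to such a solver of constant normalization, and $\Omega(\log t)$ black-box calls are necessary.
We construct the solver for real symmetric tridiagonal matrices with piecewise-polynomial entries and for band matrices generated by short concatenation rules, such as the Fibonacci chain.
As a consequence, the $N$-point finite-difference matrix of any one-dimensional Sturm--Liouville operator with efficiently computable, piecewise-analytic coefficients can be evolved on all input states with $\poly(\log N,\log(t/\varepsilon))$ gates.
For coefficients given by an oracle, no fixed number of bounded derivatives suffices for this, although the unshifted equation remains fast-solvable.
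\end{abstract}
\maketitle

Hamiltonian simulation and the solution of linear systems are two basic tasks for a quantum computer, and each obeys a linear lower bound.
Simulating a generic Hamiltonian of unit norm for time $t$ takes $\Omega(t)$ queries~\cite{BACS07}.
Solving a generic linear system takes time essentially linear in its condition number, under a standard complexity assumption~\cite{HHL09}.
Structured instances can escape both bounds.
Hamiltonians that escape the first are called fast-forwardable~\cite{AA17,GSS21}.
In their work on wavelet preconditioning, Bagherimehrab \textit{et al.}~\cite{BNW23} coined the parallel term `fast-solvable' for differential equations that escape the second, with Sturm--Liouville problems as a main example.
The name invites two questions.
Is fast solving the same resource as fast-forwarding?
And can Sturm--Liouville operators be fast-forwarded?

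Existing techniques answer neither question.
An inverse is a linear combination of time evolutions~\cite{CKS17}, so fast-forwarding gives fast solving.
In the other direction, contour integrals turn fast inversion into decaying functions such as $\ee^{-tH}$~\cite{TAWL21}, but for $\ee^{-\ii Ht}$ they produce a normalization that grows linearly with~$t$.
The standard examples of exponential fast-forwarding rely instead on algebraic structure: commuting terms, a symmetry, a small Lie algebra, or a known eigenbasis~\cite{AA17,GSS21,ALWZ22}.
For a particle on a line, Somma~\cite{Som16} obtained a superpolynomial saving for the harmonic oscillator and reported a polynomial one for the quartic oscillator.
Jain \textit{et al.}~\cite{JISBJ25} fast-forwarded the harmonic oscillator exponentially on a low-energy subspace.
We know of no such result for a general analytic potential.

In this paper, we answer both questions.
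First, a Hamiltonian $H$ is fast-forwardable exactly when the shifted systems $(H-z)\bm{u}=\bm{b}$ are fast-solvable with the complex shift $z$ held in a quantum register.
With constant normalization and error, $\Theta(\log t)$ black-box calls to the solver are necessary and sufficient.
Second, one-dimensional Sturm--Liouville operators with efficiently computable, piecewise-analytic coefficients are exponentially fast-forwardable.
This result concerns the exact finite-difference matrix and holds in operator norm.
It therefore covers every energy in the band, degenerate turning points, and tunneling between wells.
Some assumption beyond finite smoothness is needed, because a Schr\"odinger operator with an oracle potential having $\nu$ bounded derivatives can require $\Omega(t^{1/(\nu+1)})$ queries on a fine grid.

Our method has three steps.
One call to a shifted solver tests whether the energy lies within about $\mathrm{Im}\,z$ of $\mathrm{Re}\,z$, however small $\mathrm{Im}\,z$ is.
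A binary search over shifts thus measures the energy with exponential precision, which is known to permit fast-forwarding~\cite{AA17}.
Next, for a band matrix, we build the shifted solver from a small amount of classical data, namely the Green's functions between the ends of intervals.
Finally, we compute these data in polylogarithmic time.
No eigenvector of $H$ is ever constructed.

\textit{Notation}.---Matrices act on $n$ qubits and $N=2^n$.
The operator and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$, and $B[S,S']$ is the submatrix of $B$ with rows in $S$ and columns in~$S'$.
A unitary $U$ is an $(\alpha,\delta)$-block-encoding of $B$ if $\norm{B-\alpha(\bra{0}\otimes\id)U(\ket{0}\otimes\id)}\leq\delta$~\cite{GSLW19}; we always take $\alpha\geq1$.
A circuit $U$ implements a unitary $U'$ to error $\varepsilon$ if $\norm{U(\ket{0}\otimes\id)-\ket{0}\otimes U'}\leq\varepsilon$.
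Calls to a unitary include calls to its inverse and its controlled version.
Cost bounds are stated for $t\geq2$ and $0<\varepsilon\leq1/4$.

\textit{Outline}.---We begin by defining fast solving at all shifts, and then give the simulation algorithm and its complexity.
We next construct the solver for one-dimensional chains and apply it to Sturm--Liouville operators.
The proofs of the lemmas and of the lower bounds are in the appendices.

\textit{Fast solving at all shifts}.---Consider a family of Hermitian matrices $H$ with $\norm{H}\leq1$, each specified by a string of length $D\geq n$.
For a precision parameter $m$, call a circuit efficient if a classical computer constructs it in time $\poly(D,m)$.
The family is \textit{fast-forwardable} if efficient circuits implement controlled-$\ee^{-\ii Ht}$ to error $2^{-m}$ for all $t\in2^{-m}\mathbb{Z}$ with $\abs{t}\leq2^m$.

Let $\cZ_m$ be the set of shifts $z=E+\ii\eta$ with $E,\eta\in2^{-m}\mathbb{Z}$, $\abs{E}\leq3$ and $0<\eta\leq1$.
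The condition number of $H-z$ can be of order $2^m$.
Its normalized inverse is
\begin{equation}
    R_z:=\eta\,(H-z)^{-1},\qquad \norm{R_z}\leq1.
\end{equation}
A \textit{shifted solver} is a unitary $\sum_{z\in\cZ_m}\ket{z}\!\bra{z}\otimes U_z$ in which each $U_z$ is an $(\alpha,2^{-m})$-block-encoding of $R_z$, with a known $\alpha$ independent of~$z$.
The family is \textit{fast-solvable at all shifts} if it has efficient shifted solvers with $\alpha\leq\poly(D,m)$.
We put the normalization in the definition because a large normalization can cancel the gain from preconditioning~\cite{DP24,BFB26}.

\textit{The algorithm}.---A block-encoding can disturb an eigenvector of $H$ in its failure branch.
We therefore first convert the solver into the Cayley transform
\begin{equation}
\label{eq:cayley}
    C_z:=(H-\bar z)(H-z)^{-1}=\id+2\ii R_z,
\end{equation}
which is unitary and commutes with~$H$.

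\begin{lemma}
\label{lemma:cayley}
Controlled-$C_z$, with $z\in\cZ_m$ read from a register, can be implemented to error $\cO(2^{-m/2})$ by $\cO(\alpha)$ calls to a shifted solver.
\end{lemma}

On an eigenvector with eigenvalue $\lambda$, the Hadamard test for $C_z$ leaves the system unchanged and returns $1$ with probability
\begin{equation}
\label{eq:lorentz}
    \frac{\eta^2}{(\lambda-E)^2+\eta^2}.
\end{equation}
This is at least $1/2$ if $\abs{\lambda-E}\leq\eta$ and at most $1/5$ if $\abs{\lambda-E}>2\eta$.
A constant number of repetitions gives a \textit{test} of $z$ that accepts in the first case and rejects in the second, each with probability at least $31/32$.

We arrange the shifts in a tree with root $z=\ii$.
The four children of $E+\ii\eta$ are
\begin{equation}
\label{eq:children}
    E+\frac{s\eta}{2}+\frac{\ii\eta}{2},\qquad s\in\{-3,-1,1,3\}.
\end{equation}
Starting at the root, the algorithm repeats the following step $m$ times.
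It tests all four children of the current node and moves to the first one accepted.
If none is accepted, it moves to the parent, or stays in place at the root.
The output is the real part of the last node.
Binary search over energies is familiar from ground-state algorithms~\cite{LT20}, and backtracking as a remedy for noisy answers is due to Feige \textit{et al.}~\cite{FRPU94}.

\begin{lemma}
\label{lemma:search}
On an eigenvector with eigenvalue $\lambda$, the search makes $\cO(m)$ calls to controlled-$C_z$ with $z\in\cZ_m$.
Its output $E$ satisfies $\abs{E-\lambda}\leq5\cdot2^{-m/2}$ except with probability $\ee^{-m/32}$.
\end{lemma}

To simulate $H$, we run the search coherently, apply the phase $\ee^{-\ii Et}$, and run the search backward.
This last step is the passage from energy measurement to fast-forwarding used by Atia and Aharonov~\cite{AA17}.

\textit{Complexity}.---Taking $m\in\cO(\log(t/\varepsilon))$ makes the total error at most~$\varepsilon$ (Appendix~\ref{apx:equivalence}).
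The dependence on $t$ is optimal, and it relies on choosing the shifts adaptively.

\begin{lemma}
\label{lemma:lower}
Suppose an algorithm accesses $H$ only through $C_z$ and implements $\ee^{-\ii Ht}$ to error $1/4$ for every $H=\diag(0,\lambda)$ with $0\leq\lambda\leq1$.
Then it makes $\Omega(\log t)$ calls, even if $z$ ranges in superposition over any finite subset of the upper half-plane.
If the shift of each call is fixed in advance, it makes $\Omega(t)$ calls.
\end{lemma}

One call to controlled-$C_z$ gives a $(1,0)$-block-encoding of $R_z=(C_z-\id)/2\ii$, so the lemma also applies to black-box shifted solvers.
Combining these lemmas with the integral representation of $R_z$, we obtain the equivalence.

\begin{theorem}
\label{thm:equivalence}
A family of Hamiltonians with $\norm{H}\leq1$ is fast-forwardable if and only if it is fast-solvable at all shifts.
Controlled-$\ee^{-\ii Ht}$ can be implemented to error $\varepsilon$ by $\cO(\alpha\log(t/\varepsilon))$ calls to a shifted solver with $m\in\cO(\log(t/\varepsilon))$.
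With black-box access to the solver, $\Omega(\log t)$ calls are necessary even for $\alpha=1$.
\end{theorem}

\textit{A shifted solver for chains}.---Call $H$ a \textit{chain of width $w$} if $H_{jk}=0$ whenever the distance between $j$ and $k$ modulo $N$ exceeds~$w$.
We assume $w\leq D$ and $2w<N$.
For an interval $I\subset\{0,\ldots,N-1\}$, let $\partial I$ consist of its first $w$ and last $w$ sites, and put
\begin{equation}
\label{eq:green}
    G_I:=(H[I,I]-z)^{-1},\qquad g_I:=G_I[\partial I,\partial I].
\end{equation}
The \textit{boundary Green's matrix} $g_I$ has at most $2w$ rows, even when $I$ is exponentially long.
We say that a family of chains has \textit{computable boundary data} if the entries of $H$ and the matrices $g_I$, for $\abs{I}\leq N/2$ and $z\in\cZ_m$, can be computed classically to error $2^{-\ell}$ in time $\poly(D,m,\ell)$.

To build a solver from these data, we split $R_z$ into its diagonal and $n$ dyadic scales, as in block-encodings of hierarchical matrices~\cite{NKL22}.
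At each scale, $R_z$ couples neighboring intervals through blocks of rank at most~$2w$.
Encoding such a block requires sums of squared entries over exponentially large rectangles.
The Ward identity
\begin{equation}
\label{eq:ward}
    G_I^\dagger G_I=G_IG_I^\dagger=\frac{G_I-G_I^\dagger}{2\ii\eta}
\end{equation}
expresses every one of these sums through boundary Green's matrices.

\begin{lemma}
\label{lemma:solver}
A family of chains with $\norm{H}\leq1$ and computable boundary data is fast-solvable at all shifts, with $\alpha=1+n\sqrt{2w}$.
\end{lemma}

\textit{Computing the boundary data}.---We treat two ways of describing a chain.
In both, $D\geq n$ bounds the length of the description in bits.
\begin{enumerate}
\item[(a)] \textit{Piecewise polynomial.}
The matrix $H$ is real symmetric with $w=1$.
The sites are divided into listed intervals, and on each of them $H_{j-1,j}=a(j)$ and $H_{jj}=b(j)$ for polynomials $a$ and $b$, given by the full lists of their rational coefficients.
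\item[(b)] \textit{Concatenation rules.}
The rows $(H_{j,j-w},\ldots,H_{j,j+w})$ have rational real and imaginary parts and are regarded as letters of a word of length~$N$.
This word is the last in a list of words, each defined as a single letter or as the concatenation of two earlier words.
\end{enumerate}

The boundary Green's matrix of a union of adjacent intervals is a stable function of those of its parts.
This settles case~(b), in the spirit of the transfer-matrix renormalization of quasiperiodic chains~\cite{KKT83}.
Case~(a) is harder, since no two parts of the chain need be alike.
We divide the chain into polynomially many intervals, graded toward the complex turning points.
On each interval, either a Dyson series converges after polynomially many terms, or an iterated discrete WKB approximation~\cite{Bra93} reaches exponential accuracy.
Phase-function solvers for oscillatory differential equations~\cite{Bre18,AB24} use a similar alternative, and our estimate on nested discs follows the idea of Agocs and Barnett~\cite{AB24}.
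What we need in addition is a bound on the bit complexity for the exact difference equation, uniform in the shift and in the arrangement of the turning points.

\begin{lemma}
\label{lemma:data}
Chains of type \textup{(a)} or \textup{(b)} with $\norm{H}\leq1$ have computable boundary data.
\end{lemma}

Any chain of either type has norm at most $2^{\poly(D)}$, so rescaling it adds only $\poly(D)$ to $\log t$.
Theorem~\ref{thm:equivalence} and Lemmas~\ref{lemma:solver} and~\ref{lemma:data} then give the following.

\begin{theorem}
\label{thm:chains}
For every chain $H$ of type \textup{(a)} or \textup{(b)}, controlled-$\ee^{-\ii Ht}$ can be implemented to error $\varepsilon$ with $\poly(D,\log(t/\varepsilon))$ gates and classical preprocessing time.
\end{theorem}

Type~(b) includes the first $N$ sites of the Fibonacci and Thue--Morse chains, with $D=\poly(n)$.
Type~(a) includes a lattice particle in any polynomial potential.
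After approximation, it also includes the interacting two-site Bose--Hubbard model with $N-1$ bosons in the occupation-number basis.
Its hopping $\sqrt{j(N-j)}$ has geometrically convergent Taylor series on $\cO(n)$ dyadic intervals graded toward the two ends, so the cost is polylogarithmic in the number of particles.

\textit{Sturm--Liouville operators}.---We now return to the operator $\mathcal{L}u=-(pu')'+qu$ on $[0,1]$.
Its three-point finite-difference matrix is
\begin{align}
\label{eq:SL}
\begin{split}
    (A\psi)_j={}&N^2p_{j-1/2}(\psi_j-\psi_{j-1})\\
    &+N^2p_{j+1/2}(\psi_j-\psi_{j+1})+q_j\psi_j,
\end{split}
\end{align}
where $p_s:=p(s/N)$ and $q_s:=q(s/N)$.
Periodic, Dirichlet and Neumann conditions differ in a constant number of entries.

Suppose finitely many rational points divide $[0,1]$ into pieces on which $p$ and $q$ are real, extend analytically to a neighborhood of the closed piece, and can be evaluated to $\ell$ bits in time $\poly(\ell)$.
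Chebyshev interpolation gives rational piecewise polynomials of degree $\cO(\log(1/\delta))$ within $\delta$ of $p$ and~$q$.
They define a chain of type~(a) within $\cO(N^2\delta)$ of $A$, whose evolution is within $\cO(tN^2\delta)$ of $\ee^{-\ii At}$.
Choosing $\delta$ to be a small multiple of $\varepsilon/(tN^2)$ and applying Theorem~\ref{thm:chains} proves the next theorem.

\begin{theorem}
\label{thm:SL}
Fix efficiently computable, piecewise-analytic coefficients $p$ and $q$ as above, and let $A$ be the matrix in Eq.~\eqref{eq:SL} with periodic, Dirichlet or Neumann boundaries.
Then controlled-$\ee^{-\ii At}$ can be implemented to error $\varepsilon$ with $\poly(\log N,\log(t/\varepsilon))$ gates.
\end{theorem}

In particular, the variable-coefficient example of Ref.~\cite{BNW23}, with $p=\cosh(x/4)$ and $q=\ee^x$, is fast-forwardable.

\textit{Finite smoothness}.---The class considered in Ref.~\cite{BNW23} is defined by symmetry, boundedness and coercivity.
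These conditions concern the unshifted equation, and they do not imply fast-forwarding.
In Appendix~\ref{apx:smooth} we encode the parity of a bit string in the lowest eigenvalue of $A$ and obtain the following separation.

\begin{theorem}
\label{thm:smooth}
Fix an integer $\nu\geq1$, and take $p=1$ and periodic boundaries in Eq.~\eqref{eq:SL}.
Let $q$ range over smooth periodic functions with $1\leq q\leq2$ whose first $\nu$ derivatives are bounded by $1$, given by an oracle for their grid values.
Then $A^{-1}$ has a $(1,\varepsilon)$-block-encoding that uses $\cO(\log(1/\varepsilon))$ queries and $\poly(n,\log(1/\varepsilon))$ gates.
For large $t$, implementing controlled-$\ee^{-\ii At}$ to error $1/10$ requires $\Omega(\min\{N,t^{1/(\nu+1)}\})$ queries.
\end{theorem}

\textit{Conclusion and discussion}.---Fast solving at all shifts is equivalent to fast-forwarding, whereas fast solving at one shift is strictly weaker in the oracle model.
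The equivalence lets one fast-forward a Hamiltonian by studying its Green's function.
For chains, this reduces the quantum problem to a classical computation, which we carried out for piecewise-polynomial and recursively generated entries.
By Lemma~\ref{lemma:search}, the energy of any such chain can also be measured with exponential precision, leaving eigenstates essentially undisturbed.

We have not optimized the polynomial in Theorem~\ref{thm:chains}, and the reversible arithmetic in our solver would be expensive in practice.
Sums of such operators acting on different coordinates are covered, since their terms commute.
Our method does not cover nonseparable operators in two or more dimensions, where the boundary of a region contains exponentially many sites.
It also leaves open polynomial chains of width $w>1$, which arise from higher-order stencils.
By Lemma~\ref{lemma:solver}, a classical algorithm for their boundary Green's matrices would be enough to fast-forward them.

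\onecolumngrid
\appendix

\section{The equivalence}
\label{apx:equivalence}

In this appendix, we prove Lemmas~\ref{lemma:cayley} and~\ref{lemma:search} and both directions of Theorem~\ref{thm:equivalence}.

\subsection{The Cayley transform}

We use robust oblivious amplitude amplification~\cite{GSLW19} in the following form.
Let $k$ be odd, and suppose the zero-ancilla block of a unitary is within $\delta$ of $\sin(\pi/2k)\,C$, where $C$ is unitary.
Then $k$ calls to it, interleaved with reflections on the ancillas, give a unitary whose zero-ancilla block is within $2k\delta$ of~$C$.

\begin{proof}[Proof of Lemma~\ref{lemma:cayley}]
Prepare a qubit in the state $(\ket{0}+\sqrt{2\alpha}\ket{1})/\sqrt{1+2\alpha}$, apply $\ii U_z$ controlled on it, and undo the preparation.
By Eq.~\eqref{eq:cayley}, this is a $(1+2\alpha,2^{1-m})$-block-encoding of $C_z$.
Choose an odd $k\in\cO(\alpha)$ with $\sin(\pi/2k)\leq1/(1+2\alpha)$, and rotate one more ancilla to raise the normalization to $1/\sin(\pi/2k)$.
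Amplification gives a block within $2k\sin(\pi/2k)\,2^{1-m}\leq2\pi\,2^{-m}$ of $C_z$.
A unitary whose block is within $\delta'$ of the unitary $C_z$ implements $C_z$ to error $\sqrt{2\delta'}$.
None of the added gates depends on $z$, and the whole circuit can be controlled.
\end{proof}

\subsection{The energy search}

\begin{proof}[Proof of Lemma~\ref{lemma:search}]
A node of depth $k$ has $\eta=2^{-k}$ and $E\in2^{-k}\mathbb{Z}$.
By Eq.~\eqref{eq:children}, the real part of any of its descendants is within $3\eta$ of~$E$.
Every node tested in $m$ steps therefore lies in $\cZ_m$.

Call a node \textit{good} if $\abs{\lambda-E}\leq2\eta$ and \textit{bad} otherwise.
The root is good.
The intervals $[E'-\eta',E'+\eta']$ of the four children $E'+\ii\eta'$ of a node cover $[E-2\eta,E+2\eta]$.
Hence every good node has a child with $\abs{\lambda-E'}\leq\eta'$.
Call a step \textit{faulty} if it rejects a child with $\abs{\lambda-E'}\leq\eta'$ or accepts a bad child.
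Given any history, a step is faulty with probability at most $4/32=1/8$.

Let $\Phi$ be the number of good nodes minus the number of bad nodes on the path from the root to the current node, excluding the root.
A step that is not faulty raises $\Phi$ by one.
Indeed, at a good node it appends a good child, and at a bad node it either appends a good child or removes that bad node.
A faulty step lowers $\Phi$ by at most one.
The number of faulty steps is stochastically dominated by a binomial variable with parameters $m$ and $1/8$.
By Hoeffding's inequality, it is at most $m/4$ except with probability $\ee^{-m/32}$.
In that case $\Phi\geq m/2$ at the end, so the path contains a good node of some depth $k\geq m/2$.
The output is then within $2\cdot2^{-k}+3\cdot2^{-k}$ of~$\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equivalence}}

Run the search with a fresh qubit for each Hadamard test, and perform its bookkeeping reversibly with $\poly(m)$ gates.
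With exact $C_z$, the circuit maps $\ket{0}\ket{v}$ to $\ket{\phi_\lambda}\ket{v}$ for each eigenvector $\ket{v}$ with eigenvalue~$\lambda$.
Let $\hat E$ be the value of the output register.
By Lemma~\ref{lemma:search},
\begin{equation}
    \norm{\big(\ee^{-\ii\hat Et}-\ee^{-\ii\lambda t}\big)\ket{\phi_\lambda}}
    \leq5\abs{t}\,2^{-m/2}+2\ee^{-m/64}.
\end{equation}
The search, the phase and the inverse search are all block diagonal in an eigenbasis of~$H$.
Their product therefore implements $\ee^{-\ii Ht}$ to the same error.
Replacing $C_z$ by the circuit of Lemma~\ref{lemma:cayley} adds an error $\cO(m2^{-m/2})$.
Thus $m\in\cO(\log((2+\abs{t})/\varepsilon))$ suffices, with $\cO(\alpha m)$ calls to the solver.
Controlling the phase gives the controlled evolution.
The lower bound is Lemma~\ref{lemma:lower}.

For the converse, let $\tau$ be an exponential random variable with rate~$\eta$.
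Then
\begin{equation}
    R_z=\ii\eta\int_0^\infty\ee^{-\eta\tau}\ee^{\ii(E-H)\tau}\,\mathrm{d}\tau
    =\ii\,\mathbb{E}\big[\ee^{\ii(E-H)\tau}\big].
\end{equation}
Put $s=2m+5$.
Rounding $\tau$ down to a multiple $j2^{-s}$ and conditioning on $\tau<2^s$ changes the right-hand side by at most $4\cdot2^{-s}+2\exp(-\eta2^s)\leq2^{-m-1}$.
The integer $j$ has $2s$ bits and probability proportional to $\exp(-\eta j2^{-s})$, so its bits are independent.
The corresponding superposition is prepared by $2s$ single-qubit rotations with angles computed from~$\eta$.
We then apply the phase $\ii\exp(\ii Ej2^{-s})$ and one controlled evolution for each bit of $j$, and undo the preparation.
If the family is fast-forwardable, these operations can be performed efficiently with total error $2^{-m-1}$.
The result is a shifted solver with $\alpha=1$. \qed

\section{Lower bound on the number of calls}
\label{apx:lower}

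Here we prove Lemma~\ref{lemma:lower}, using the weights that H{\o}yer, Neerbek and Shi~\cite{HNS02} introduced for ordered search.
Put $h=\pi/t$, $J=\lfloor t/\pi\rfloor$ and $\lambda_j=jh$ for $0\leq j\leq J$.
Run the algorithm on the input $\ket{+}$, and let $\ket{\psi_j}$ be its current state when $\lambda=\lambda_j$.
The ideal output is $\ket{+}$ for even $j$ and $\ket{-}$ for odd~$j$.
Final states of opposite parity therefore have overlap at most $1/2$ in modulus.
Consider
\begin{equation}
    S:=\sum_{j-k\text{ odd}}\frac{\braket{\psi_j|\psi_k}}{\abs{j-k}}.
\end{equation}
Its initial value is $\Omega(J\log J)$, and its final modulus is at most half of its initial value.
It is enough to show that one call changes $S$ by $\cO(J)$.

A call is diagonal in the computational basis.
On a basis state $\omega$, its eigenvalue $c_j$ is either independent of $j$ or equal to $[(\lambda_j-\bar z)/(\lambda_j-z)]^{\pm1}$, where $z$ and the sign depend on~$\omega$.
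In the second case,
\begin{equation}
    \frac{\abs{\bar c_jc_k-1}}{\abs{j-k}}=v_jv_k\quad(j\neq k),
    \qquad v_j:=\frac{\sqrt{2\eta h}}{\abs{\lambda_j-z}}.
\end{equation}
Let $\lambda_{j_0}$ be a point nearest to $E$, so that $\abs{\lambda_j-E}\geq\abs{j-j_0}h/2$.
Then $v_{j_0}^2\leq2h/\eta$ and
\begin{equation}
    \sigma^2:=\sum_{j\neq j_0}v_j^2
    \leq\sum_{k\geq1}\frac{4\eta h}{(kh/2)^2+\eta^2}
    \leq\min\{4\pi,\,27\eta/h\}.
\end{equation}
The matrix with zero diagonal and off-diagonal entries $v_jv_k$ thus has norm at most $\sigma^2+v_{j_0}\sigma\leq4\pi+\sqrt{54}<20$.
One call changes $S$ by at most $20\sum_\omega\sum_j\abs{\braket{\omega|\psi_j}}^2=20(J+1)$, which proves the first claim.

Now suppose there are $Q$ calls with fixed shifts $z_1,\ldots,z_Q$.
The probability of finding the output in $\ket{+}$ is a real polynomial in $\lambda$ of degree at most $2Q$, divided by $\prod_i\abs{\lambda-z_i}^2$.
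It crosses $1/2$ between each $\lambda_j$ and $\lambda_{j+1}$, so $2Q\geq J$. \qed

\section{From boundary data to a shifted solver}
\label{apx:solver}

\subsection{Gluing intervals}

Let $J$ be an interval, possibly the whole chain, partitioned into intervals $I_1,\ldots,I_k$.
Put $G_0=\bigoplus_iG_{I_i}$ and $g_0=\bigoplus_ig_{I_i}$, and let $Y=H[J,J]-\bigoplus_iH[I_i,I_i]$ be the matrix of couplings.
It has norm at most $2$ and is supported on the set $\partial:=\bigcup_i\partial I_i$.
The resolvent identity $G_0-G_J=G_JYG_0$ gives $(\id-G_JY)(\id+G_0Y)=\id$.
Restricting this identity to $\partial$ shows that $\id+g_0Y$ has the inverse $\id-G_J[\partial,\partial]\,Y$, of norm at most $3/\eta$.
Consequently
\begin{equation}
\label{eq:glue}
    G_J=G_0-G_0XG_0,\qquad X:=Y-YG_JY=Y(\id+g_0Y)^{-1},
\end{equation}
where $X$ is supported on~$\partial$.
Since $\partial J\subset\partial$, Eq.~\eqref{eq:glue} determines $g_J$ from the $g_{I_i}$ and the couplings.
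The matrices involved have at most $2wk$ rows, and each of them, including the inverse, has norm $\cO(1/\eta)$.
One gluing operation therefore takes polynomial time and loses $\cO(m+\log(wk))$ bits of absolute precision.

\subsection{Proof of Lemma~\ref{lemma:solver}}

Let $S$ and $S'$ be disjoint dyadic intervals.
Complete them to a partition of the chain with at most $2n$ further dyadic intervals.
By Eq.~\eqref{eq:glue},
\begin{equation}
\label{eq:lowrank}
    R_z[S,S']=-\eta\,G_S[S,\partial S]\;X'\;G_{S'}[\partial S',S'],
    \qquad X':=X[\partial S,\partial S'].
\end{equation}
This block has rank at most $2w$ and norm at most $1$, so its Frobenius norm is at most $\sqrt{2w}$.
With $\Gamma_I:=(g_I-g_I^\dagger)/2\ii$, the Ward identity~\eqref{eq:ward} gives its \textit{mass}
\begin{equation}
\label{eq:mass}
    \norm{R_z[S,S']}_F^2=\tr\big(X'^\dagger\,\Gamma_S\,X'\,\Gamma_{S'}\big).
\end{equation}
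Masses are thus computable to $\ell$ bits in time $\poly(D,m,\ell)$.
So are all entries of $R_z$, by applying Eq.~\eqref{eq:glue} to a partition in which the relevant sites are singletons.

Write $R_z=\sum_{s=0}^nR^{(s)}$.
Here $R^{(0)}$ is the diagonal part, and $R^{(s)}$ keeps the entries whose row and column indices first differ in the $s$th most significant bit.
A controlled rotation block-encodes $R^{(0)}$ with normalization~$1$.
For $s\geq1$, the first $s$ qubits label a dyadic interval $I$, and flipping qubit $s$ gives its sibling~$I'$.
Apart from this flip, $R^{(s)}$ is block diagonal with blocks $B=R_z[I',I]$.

We encode $B$, controlled on $I$ and $z$, by the method of Kerenidis and Prakash~\cite{KP17}.
Let $B_j$ denote row $j$ of~$B$.
Rotate a flag qubit so that its $\ket{0}$ amplitude is $\norm{B}_F/\sqrt{2w}$.
Prepare $\sum_j\norm{B_j}\ket{j}/\norm{B}_F$ in an ancilla register and swap it with the last $n-s$ system qubits.
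Then, controlled on $j$, undo a preparation of $\sum_k\bar B_{jk}\ket{k}/\norm{B_j}$ in the ancilla register.
The zero-ancilla block of this circuit is $B/\sqrt{2w}$.
Both states are prepared bit by bit~\cite{GR02}.
The rotation angles are determined by the masses in a binary tree of rectangles of depth at most $2n$, obtained by bisecting first the rows of $B$ and then its columns.

It remains to check that small masses cause no instability.
Suppose we use nonnegative estimates of the masses and estimates of the entries, all with error at most~$\delta$.
The circuit assigns to the root its estimated mass, capped at $2w$.
It divides the mass assigned to each node between the two children in proportion to their estimates, or equally if both vanish.
If the mass assigned to a node has error $e$, it differs from the sum of the two estimates by at most $e+2\delta$.
Each child then receives a mass within $e+2\delta$ of its own estimate, and hence within $e+3\delta$ of its true mass.
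The leaf $(j,k)$ therefore receives $\abs{B_{jk}}^2$ up to an error $(6n+1)\delta$.
After the phase of the estimated entry is attached, each entry has error $\cO(\sqrt{n\delta})$, and the error in operator norm is $\cO(N\sqrt{n\delta})$.

A linear combination of the $n+1$ block-encodings has normalization $1+n\sqrt{2w}$.
Computing the masses, entries and angles reversibly to $\cO(n+m+\log w)$ bits makes its error at most $2^{-m}$. \qed

\section{Computing the boundary Green's matrices}
\label{apx:data}

In this appendix, we prove Lemma~\ref{lemma:data}.

For type~(b), an interval of length at most $N/2$ is a concatenation of $\cO(D)$ words from the list.
They are found by following its two endpoints down the derivation tree.
The boundary Green's matrix of such a word does not depend on where it occurs.
We compute these matrices in the order of the list, using Eq.~\eqref{eq:glue} once for each rule, and then glue the $\cO(D)$ words.
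In total $\cO(D(m+\log D))$ bits are lost, so polynomial working precision suffices.

The remaining subsections treat type~(a).
We use an accuracy parameter $k\geq2$, and write $\cO^*(f)$ for a quantity bounded by $2^{\poly(D,m)}f$, where the polynomial does not depend on~$k$.
We show that $g_I$ can be computed to error $\cO^*(2^{-k})$ in time $\poly(D,m,k)$.
Taking $k=\ell+\poly(D,m)$ then proves the lemma.
Below, $\theta$ is a sufficiently small positive rational constant.
In estimates that display $\theta$, the implied constants are absolute.

\subsection{Subdivision}

By gluing, we may assume that $I$ lies in one polynomial piece.
We may also assume that $a$ is not the zero polynomial, since otherwise $H[I,I]$ is diagonal.
Define
\begin{equation}
    V^\pm(\xi):=z-b(\xi)\mp\big(a(\xi)+a(\xi+1)\big).
\end{equation}
Both polynomials have modulus at least $\eta$ on the real axis.
Their complex zeros are the turning points at the two band edges.

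Let $J=\{l,\ldots,r\}$ have length $L$ and center~$c$.
Call a polynomial $f(\xi)=\sum_sf_s(\xi-c)^s$ \textit{flat} on $J$ if $f_0\neq0$ and $\abs{f_s}\leq\abs{f_0}(\theta/L)^s$ for all~$s$.
This can be tested in rational arithmetic, and it implies $f(\xi)=f(c)(1+\cO(\theta))$ for $\abs{\xi-c}\leq4L$.
If the zeros of $f$ are at distance at least $\rho$ from $c$, factoring $f$ gives $\abs{f_s/f_0}\leq(D/\rho)^s$.
Hence $f$ is flat unless it has a zero within $DL/\theta$ of~$c$.

Bisect $I$ repeatedly, stopping at single sites and at intervals on which $a$, $V^+$ and $V^-$ are all flat.
These polynomials have at most $3D$ zeros in total, and each zero prevents flatness on $\cO(D/\theta)$ intervals at each depth.
The process thus ends with $\cO(nD^2/\theta)$ intervals.
By gluing, it remains to compute $g_J$ on one interval $J$ where all three polynomials are flat.

Conjugation by $\diag((-1)^j)$ changes the sign of $a$, interchanges $V^+$ and $V^-$, and changes $g_J$ only by known signs.
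We may therefore assume $\abs{V^+(c)}\leq\abs{V^-(c)}$, and we write $V=V^+$.

\subsection{Stability of transfer matrices}

The recurrence $a(j+1)\psi_{j+1}+(b(j)-z)\psi_j+a(j)\psi_{j-1}=0$ is equivalent to
\begin{equation}
\label{eq:recurrence}
    a(j+1)(\psi_{j+1}-\psi_j)-a(j)(\psi_j-\psi_{j-1})=V(j)\psi_j.
\end{equation}
Its transfer matrix
\begin{equation}
    M(j):=\begin{pmatrix}(z-b(j))/a(j+1)&-a(j)/a(j+1)\\1&0\end{pmatrix}
\end{equation}
maps $(\psi_j,\psi_{j-1})$ to $(\psi_{j+1},\psi_j)$.
Here $a(l)$ and $a(r+1)$ denote values of the polynomial, whatever the actual couplings outside $J$ are.
Since $a(c)$ is a nonzero rational number of polynomial length, flatness gives $a(j)^{\pm1}=\cO^*(1)$ for $l\leq j\leq r+1$.

Put $M_J=M(r)\cdots M(l)$, and let $d_J$ be its upper-left entry.
The three-term recurrence for determinants gives $d_J=\det(z-H[J,J])/\prod_{j\in J}a(j+1)$, which is nonzero.
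If $\psi$ solves Eq.~\eqref{eq:recurrence} on $J$, then $(H[J,J]-z)\psi=-a(l)\psi_{l-1}\ket{l}-a(r+1)\psi_{r+1}\ket{r}$.
Taking $\psi_{r+1}=0$ or $\psi_{l-1}=0$, and using the symmetry of $G_J$, we find
\begin{equation}
\label{eq:corners}
    (G_J)_{ll}=\frac{(M_J)_{12}}{a(l)\,d_J},\qquad
    (G_J)_{lr}=(G_J)_{rl}=-\frac{1}{a(r+1)\,d_J},\qquad
    (G_J)_{rr}=-\frac{(M_J)_{21}}{a(r+1)\,d_J}.
\end{equation}
The entries of $M_J$ can be doubly exponentially large in $n$, so we store them with a binary exponent and control their relative error.

\begin{lemma}
\label{lemma:stable}
We have $1/\abs{d_J}=\cO^*(1)$ and $\norm{M_J}=\cO^*(\abs{d_J})$.
Moreover, there is $K=\cO^*(1)$ such that changing each factor $M(j)$ by at most $\delta$ changes $M_J$ by at most $\big((1+K\delta)^L-1\big)\norm{M_J}$.
\end{lemma}

\begin{proof}
Since $\norm{G_J}\leq1/\eta$, Eq.~\eqref{eq:corners} shows that $1$, $(M_J)_{12}$ and $(M_J)_{21}$ are all $\cO^*(\abs{d_J})$.
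The same bound for $(M_J)_{22}$ follows from $\det M_J=a(l)/a(r+1)$.
These bounds hold for every subinterval of $J$, including the empty one, whose transfer matrix is the identity.

Removing a site $j$ from a subinterval $J'$ leaves two intervals $J_-$ and~$J_+$.
Cramer's rule gives $\abs{d_{J_-}d_{J_+}}=\abs{a(j+1)(G_{J'})_{jj}\,d_{J'}}$.
Hence
\begin{equation}
\label{eq:nocancel}
    \norm{M_{J_+}}\norm{M_{J_-}}\leq K\norm{M_{J'}}
\end{equation}
for some $K=\cO^*(1)$ independent of $J'$ and~$j$.
Now expand the perturbed product.
A term with $s$ perturbations contains $s+1$ unperturbed products.
Applying Eq.~\eqref{eq:nocancel} $s$ times bounds this term by $(K\delta)^s\norm{M_J}$.
Summing over the $\binom{L}{s}$ such terms and over $s\geq1$ completes the proof.
\end{proof}

Because $L\leq2^n=\cO^*(1)$, errors $\cO^*(2^{-k})$ in the factors give a relative error $\cO^*(2^{-k})$ in $M_J$ once $k\geq\poly(D,m)$.
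By Eq.~\eqref{eq:corners} and Lemma~\ref{lemma:stable}, such a relative error gives an absolute error $\cO^*(2^{-k})$ in~$g_J$.
It therefore suffices to approximate $M_J$ in this relative sense.

Dividing $a$ and $V^\pm$ by $a(c)$ does not change the recurrence or its transfer matrices.
After this normalization,
\begin{equation}
    a(\xi)=1+\cO(\theta),\qquad V(\xi)=u_*(1+\cO(\theta))\qquad\text{for }\abs{\xi-c}\leq4L,
\end{equation}
where $u_*:=V(c)$.
Put $v=\abs{u_*}$ and $\gamma=\min\{1,\sqrt v\}$, so that $v^{\pm1}=\cO^*(1)$.
We distinguish two cases according to the size of $\gamma L$.

\subsection{Short intervals}

Suppose $\gamma L<k/\theta$.
If $\gamma=1$, there are fewer than $k/\theta$ factors, and we multiply them directly.
Otherwise $v=\gamma^2<1$.
In the coordinates $y_j=(\psi_{j-1},\,a(j)(\psi_j-\psi_{j-1}))$, Eq.~\eqref{eq:recurrence} reads
\begin{equation}
    y_{j+1}=(\id+T(j))\,y_j,\qquad
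    T:=\begin{pmatrix}0&1/a\\V&V/a\end{pmatrix}.
\end{equation}
The change of coordinates and its inverse are bounded.
Replace $1/a$ by its Taylor polynomial of degree $k$ at~$c$.
This changes each factor by $\cO(2^{-k})$, which Lemma~\ref{lemma:stable} permits, and makes $T$ a polynomial.
The product of the factors is then the Dyson series $\sum_{s\geq0}P_s(r+1)$, where
\begin{equation}
    P_0=\id,\qquad P_{s+1}(\xi)=\sum_{j=l}^{\xi-1}T(j)P_s(j).
\end{equation}
Each $P_s$ is a polynomial, computed exactly with Faulhaber's formula for sums of powers.
Its degree and the lengths of its coefficients are $\poly(D,m,k,s)$.

In the norm that divides the second coordinate by $\gamma$, we have $\norm{T(j)}\leq C\gamma$ for an absolute constant~$C$.
Thus $\norm{P_s(r+1)}\leq(Ck/\theta)^s/s!$, and $\cO(k/\theta)$ terms give the product to absolute error $\cO^*(2^{-k})$ in the usual norm.
This is also a relative error $\cO^*(2^{-k})$, because $1/\norm{M_J}\leq1/\abs{d_J}=\cO^*(1)$.

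\subsection{Long intervals}

Suppose $\gamma L\geq k/\theta$.
We seek a slowly varying ratio $\Lambda(j)=\psi_j/\psi_{j-1}$.
With $\mu=a(\Lambda-1)$ and $\Delta f(\xi)=f(\xi+1)-f(\xi)$, Eq.~\eqref{eq:recurrence} becomes the Riccati equation
\begin{equation}
\label{eq:riccati}
    \Delta\mu+a\,(\Lambda+\Lambda^{-1}-2)=V.
\end{equation}
The solutions of $\Lambda+\Lambda^{-1}-2=u$ are the reciprocal numbers $1+F_\pm(u)$, where
\begin{equation}
    F_\pm(u):=\frac{u\pm\sqrt{u(u+4)}}{2}.
\end{equation}
Since $V^-(c)=u_*+4+\cO(\theta)$, our choice of sign gives $\abs{u_*}\leq\abs{u_*+4}+\cO(\theta)$.
Together with $\abs{u_*}+\abs{u_*+4}\geq4$, this implies $\abs{u_*+4}\geq\max\{1,v\}/2$.
On the disc $\mathcal{U}=\{u:\abs{u-u_*}\leq v/4\}$, the ratios $u/u_*$ and $(u+4)/(u_*+4)$ are therefore within $1/2$ of~$1$.
Their principal square roots define analytic branches of $F_\pm$.
On $\mathcal{U}$ we have, with absolute constants,
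\begin{equation}
\label{eq:Fbounds}
    \abs{F_\pm}=\cO(v/\gamma),\qquad
    \abs{F_+-F_-}=\Omega(v/\gamma),\qquad
    \abs{F_\pm'}=\cO(1/\gamma).
\end{equation}

Fix either branch $F$ and iterate
\begin{equation}
\label{eq:iteration}
    \mu_0=0,\qquad u_i=\frac{V-\Delta\mu_i}{a},\qquad\mu_{i+1}=aF(u_i).
\end{equation}
For $0\leq i\leq k$, let $\mathcal{D}_i$ be the disc of radius $4L-2iL/k$ about $c$, and let $\norm{\cdot}_i$ be the supremum norm on it.
Successive radii differ by $2L/k\geq1+1/(\theta\gamma)$.
Cauchy's estimate for $f'$ on the segment $[\xi,\xi+1]$ thus gives
\begin{equation}
\label{eq:cauchy}
    \norm{\Delta f}_{i+1}\leq\theta\gamma\norm{f}_i
\end{equation}
for $f$ analytic on~$\mathcal{D}_i$.

Suppose $\mu_i$ is analytic on $\mathcal{D}_i$ with $\norm{\mu_i}_i\leq2\sup_{\mathcal{U}}\abs{F}$.
By Eqs.~\eqref{eq:Fbounds} and~\eqref{eq:cauchy}, $\norm{u_i-u_*}_{i+1}=\cO(\theta v)$.
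For small $\theta$, the function $u_i$ therefore takes values in $\mathcal{U}$, and $\mu_{i+1}$ satisfies the same hypothesis on $\mathcal{D}_{i+1}$.
All $k$ iterations are thus well defined.
As $\mathcal{U}$ is convex, for $1\leq i<k$ we have
\begin{equation}
    \norm{\mu_{i+1}-\mu_i}_{i+1}
    \leq\sup_{\mathcal{U}}\abs{F'}\,\norm{\Delta(\mu_i-\mu_{i-1})}_{i+1}
    \leq\cO(\theta)\norm{\mu_i-\mu_{i-1}}_i
    \leq\tfrac12\norm{\mu_i-\mu_{i-1}}_i.
\end{equation}
Define $\Lambda:=1+\mu_k/a=1+F(u_{k-1})$ on $\mathcal{D}_k$, the disc of radius~$2L$.
On $J$ it satisfies Eq.~\eqref{eq:riccati} up to the residual $e=\Delta(\mu_k-\mu_{k-1})=\cO^*(2^{-k})$.
In terms of the transfer matrix,
\begin{equation}
\label{eq:invariant}
    M(j)\begin{pmatrix}\Lambda(j)\\1\end{pmatrix}
    =\Lambda(j)\begin{pmatrix}\Lambda(j+1)-e(j)/a(j+1)\\1\end{pmatrix}.
\end{equation}

The two branches give functions $\Lambda_\pm=1+F_\pm(u_*)+\cO(\theta v/\gamma)$.
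By Eq.~\eqref{eq:Fbounds}, $\abs{\Lambda_+-\Lambda_-}=\Omega(v/\gamma)$.
The matrix $Z(\xi)$ with columns $(\Lambda_\pm(\xi),1)^T$ therefore satisfies $\norm{Z^{\pm1}}=\cO^*(1)$.
By Eq.~\eqref{eq:invariant}, $M(j)$ is within $\cO^*(2^{-k})$ of $Z(j+1)\diag(\Lambda_+(j),\Lambda_-(j))Z(j)^{-1}$.
The product of these matrices telescopes to
\begin{equation}
\label{eq:telescope}
    Z(r+1)\,\diag\big(\ee^{S_+},\ee^{S_-}\big)\,Z(l)^{-1},
    \qquad S_\pm:=\sum_{j=l}^r\log\Lambda_\pm(j).
\end{equation}
By Lemma~\ref{lemma:stable}, it approximates $M_J$ to relative error $\cO^*(2^{-k})$.
Absolute errors $\cO^*(2^{-k})$ in $S_\pm$, $Z(l)$ and $Z(r+1)$ add a relative error of the same order.

Finally, we compute these quantities.
For $\abs{\xi-c}\leq L$, the value $\mu_k(\xi)$ is obtained from Eq.~\eqref{eq:iteration} through the $\cO(k^2)$ values $\mu_i(\xi+j)$ with $i+j\leq k$.
All these points lie in $\mathcal{D}_k$, since $k\leq\theta L$.
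Each iteration magnifies rounding errors by a factor $\cO^*(1)$, so $k\cdot\poly(D,m)$ working bits suffice.
This gives $Z(l)$ and $Z(r+1)$.

For the sums, use $\frac{\mathrm{d}}{\mathrm{d}u}\log(1+F_\pm)=1/(F_\pm-F_\mp)$.
By Eq.~\eqref{eq:Fbounds}, the function $f=\log[\Lambda_\pm/(1+F_\pm(u_*))]$ is analytic and $\cO(\theta)$ on $\mathcal{D}_k$, with the principal branch of the logarithm.
Its Taylor coefficients at $c$ satisfy $\abs{f_s}L^s=\cO(2^{-s})$.
The polynomial that interpolates $f$ at $k$ equally spaced points of the circle $\abs{\xi-c}=L$ is therefore within $\cO(2^{-k})$ of $f$ inside that circle.
We obtain its coefficients by a discrete Fourier transform of $k$ values and sum it over $J$ with Faulhaber's formula.
Adding $L\log(1+F_\pm(u_*))$ gives $S_\pm$ to error $\cO(L2^{-k})=\cO^*(2^{-k})$.
This completes the proof of Lemma~\ref{lemma:data}. \qed

\section{Coefficients of finite smoothness}
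\label{apx:smooth}

Here we prove Theorem~\ref{thm:smooth}.
Write $A=A_0+\diag(q_j)$, where $A_0$ is the periodic second-difference part of Eq.~\eqref{eq:SL}.
The kernel of $A_0$ is spanned by the uniform state $\ket{u}$, and its other eigenvalues are at least $4N^2\sin^2(\pi/N)\geq16$.

The upper bound is an instance of fast inversion~\cite{TAWL21}.
The matrix $P=(A_0+3/2)^{-1}$ is diagonal in the Fourier basis and has norm $2/3$.
The matrix $Q=\diag(3/2-q_j)$ has norm at most $1/2$.
Thus $\tfrac32P$ and $2Q$ have efficient block-encodings with normalization $1$, and the latter uses two queries.
In the series $A^{-1}=\sum_{s\geq0}(PQ)^sP$, the corresponding weights $\tfrac23\,3^{-s}$ sum to one.
Keeping $\cO(\log(1/\varepsilon))$ terms gives the stated block-encoding.

For the lower bound, fix a smooth function $0\leq\chi\leq1$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$.
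Let $B$ be the largest power of two with $B\leq N/2$ and $B^{\nu+1}\leq c_\nu t$, where $c_\nu$ is a small constant.
The average $\bar\chi$ of $\chi$ over the points $jB/N$ with $0\leq j<N/B$ is at least $1/2$.
For $\sigma\in\{0,1\}^B$, put
\begin{equation}
    q(x)=1+\beta\sum_{i=0}^{B-1}\sigma_i\,\chi(Bx-i),\qquad\beta:=\frac{\pi B}{\bar\chi\,t}.
\end{equation}
Since $\beta B^\nu\leq2\pi c_\nu$, this potential is admissible for small~$c_\nu$.
Each grid value depends on one bit of $\sigma$, so a query to $q$ can be simulated with two queries to~$\sigma$.

Write $A=\id+A_0+\beta W$ with $0\leq W\leq\id$.
Then $\bar W:=\bra{u}W\ket{u}=\bar\chi\abs{\sigma}/B$, where $\abs{\sigma}$ is the Hamming weight.
Let $A_0^+$ be the pseudoinverse of $A_0$.
The vector $\ket{u'}=\ket{u}-\beta A_0^+W\ket{u}$ is within $\beta$ of $\ket{u}$ and satisfies
\begin{equation}
    (A-1-\beta\bar W)\ket{u'}=-\beta^2(W-\bar W)A_0^+W\ket{u}.
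\end{equation}
The right-hand side has norm at most $\beta^2$, and $t\beta\bar W=\pi\abs{\sigma}$.
Duhamel's formula gives
\begin{equation}
    \norm{\ee^{-\ii At}\ket{u}-\ee^{-\ii t}(-1)^{\abs{\sigma}}\ket{u}}
    \leq2\beta+t\beta^2\leq(4\pi+4\pi^2)\,c_\nu\leq\frac1{10}.
\end{equation}
One Hadamard test of the controlled evolution on $\ket{u}$, corrected for the known phase $\ee^{-\ii t}$, thus returns the parity of $\sigma$ with bounded error.
Computing the parity of $B$ bits with bounded error requires at least $B/2$ quantum queries~\cite{BBCMW01}.
Since $B=\Omega(\min\{N,t^{1/(\nu+1)}\})$, the theorem follows. \qed

\end{document}
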